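\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ol}{\overline}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{Second order proximal-gradient dynamics without convexity:\\ critical damping and fading memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the second order proximal-gradient system attached to the sum of an arbitrary lower semicontinuous function and a $\beta$-semiconcave one. Both may be nonsmooth and nonconvex. Although the system is discontinuous, it has trajectories for almost all initial data. For every damping $\gamma\ge2$ and every step size $\lambda<1/\beta$, bounded trajectories have finite length and converge under a Kurdyka-\L{}ojasiewicz assumption. The critical damping $\gamma=2$ is the exact threshold: for every smaller damping, and for every stable equation of order three or more, some semi-algebraic problem has a periodic trajectory. In discrete time, with one smooth term, we determine all linear momentum schemes built on the proximal-gradient map that converge on every problem. Up to a nondegeneracy condition, they are exactly those that can be rewritten as averages with nonincreasing weights.

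\section{Introduction}

Let $f:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $g:\R^n\to\R$ be $\beta$-semiconcave, which means that $\frac\beta2\|\cdot\|^2-g$ is convex, with $\beta\ge0$. A function with $\beta$-Lipschitz gradient is of this type, and it remains so after a finite convex function is subtracted. To the problem
\begin{equation}\label{pb}
\inf_{x\in\R^n}[f(x)+g(x)]
\end{equation}
we attach the differential inclusion
\begin{equation}\label{sys}
\ddot x(t)+\gamma\dot x(t)+x(t)\in T(x(t)),\qquad x(0)=u_0,\quad\dot x(0)=v_0,
\end{equation}
where $\gamma,\lambda>0$,
$$T(x)=\prox_{\lambda f}\big(x-\lambda\partial^\circ g(x)\big),\qquad \prox_{\lambda f}(y)=\argmin_{u\in\R^n}\Big\{f(u)+\frac1{2\lambda}\|u-y\|^2\Big\},$$
and $\partial^\circ g$ is the Clarke subdifferential. Throughout the paper we assume:
\begin{equation}\tag{A}
f+g\text{ is bounded from below and }\lambda\beta<1.
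\end{equation}

For convex constrained problems, \eqref{sys} goes back to Antipin \cite{antipin} and to Attouch and Alvarez \cite{att-alv}. Its first order counterpart was treated by Bolte \cite{bolte} and by Abbas and Attouch \cite{abb-att} in the convex case, and by Bo\c t and Csetnek \cite{bc} for nonconvex smooth $g$. More recently, Niu \cite{niu} studied a first order flow behind the difference-of-convex (DC) algorithm for smooth components.

Our starting point is the paper \cite{bcl} of Bo\c t, Csetnek and L\'aszl\'o. They proved convergence for \eqref{sys} under a Kurdyka-\L{}ojasiewicz (KL) assumption when $f$ is convex, $\nabla g$ is Lipschitz and $\lambda\beta$ is small. In these works on proximal-gradient dynamics, the convexity of $f$ is what makes the vector field Lipschitz. It excludes sparsity and rank constraints, the $\ell_0$ penalty and discrete feasible sets. Without it $\ddot x$ can jump, and the bound on the third derivative on which \cite{bcl} rests is lost.

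Our aim is to find out exactly how much inertia the proximal-gradient map tolerates when no convexity is left. Theorem \ref{exist} provides trajectories. The first main result, Theorem \ref{main}, gives convergence for all $\gamma\ge2$ in the full step size range (A). If $\nabla g$ is $\beta$-Lipschitz, it also covers $\gamma<2$, provided that $\lambda\beta<4\gamma/(4+\gamma^2)$. The limit is a critical point of \eqref{pb} if $f$ is convex or $g$ has a locally Lipschitz Hessian. In general it is a critical point of a relaxation with the same optimal value. Theorem \ref{sharp} shows that the overdamped system \eqref{sys} is the only stable equation $p(d/dt)x\in T(x)$ of order at least two that converges on all such problems.

The explicit discretization of \eqref{sys} proposed in \cite{bcl} is, for constant parameters,
\begin{equation}\label{hb}
x_{k+1}=x_k+\alpha(z_k-x_k)+b(x_k-x_{k-1}),\qquad z_k\in T(x_k).
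\end{equation}
Like over-relaxation, Nesterov extrapolation with a constant coefficient and their multistep variants, it has the form
\begin{equation}\label{scheme}
x_k=\sum_{j\ge1}a_jz_{k-j},\qquad z_k\in T(x_k).
\end{equation}
For nonconvex $f$, the convergence results for inertial algorithms in \cite{bcl-alg,lfp} give sufficient conditions, and these force the inertia to vanish as $\lambda\beta\uparrow1$. The second main result, Theorem \ref{discrete}, is a necessary and sufficient condition on the weights in \eqref{scheme}. For \eqref{hb} it reads $\sqrt\alpha+\sqrt b\le1$.

The proofs use the DC structure of $T$ and the dual objective of Toland \cite{toland}. We average the proximal points in time instead of differentiating them, in the spirit of the multipliers of Zames and Falb \cite{zf} (see \cite{lrp} for their use in optimization). The primal-dual function $H$ below is of the type used by Banert and Bo\c t \cite{ban-bot}. Building cycles by convex interpolation, and deriving multipliers from their absence by duality, are known ideas for a single slope-restricted nonlinearity \cite{gtd,ks}.

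\section{Preliminaries}

We write $\partial$ for the limiting subdifferential, which is the usual one for convex functions, and ${}^*$ for the Fenchel conjugate. The letters $c,C$ denote positive constants that may change from line to line. Set
$$\phi=\tfrac12\|\cdot\|^2+\lambda f,\qquad h=\tfrac12\|\cdot\|^2-\lambda g,\qquad\psi=\phi^*,\qquad m=1-\lambda\beta>0.$$
The function $h$ is $m$-strongly convex, $\partial h(x)=x-\lambda\partial^\circ g(x)$, and $\nabla h^*=(\partial h)^{-1}$ is $1/m$-Lipschitz. Since $\phi-h=\lambda(f+g)$ is bounded from below, $\psi\le h^*+C$. Thus $\psi$ is finite and $\partial\psi$ has at most linear growth. The proximal map has nonempty compact values and a closed graph, and
$$\prox_{\lambda f}(y)=\{u:\phi(u)+\psi(y)=\<u,y\>\},\qquad\partial\psi(y)=\conv\prox_{\lambda f}(y);$$
see \cite[Theorem 1.25, Example 10.32]{rw}. Hence
$$T=\prox_{\lambda f}\circ\,\partial h\ \subseteq\ \widehat T:=\partial\psi\circ\partial h,$$
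and both maps are locally bounded with closed graph. We will also use
$$V=h^*-\psi,\qquad F=\psi^*-h,\qquad H(u,q)=\psi^*(u)+h^*(q)-\<u,q\>.$$
For $y\in\partial h(x)$ and $u\in\prox_{\lambda f}(y)$,
\begin{equation}\label{V}
V(y)=\lambda(f+g)(u)+h(u)-h(x)-\<y,u-x\>\ge\lambda(f+g)(u)+\frac m2\|u-x\|^2 .
\end{equation}

A fixed point $\ol x$ of $T$ is a critical point of \eqref{pb}, that is, $0\in\partial f(\ol x)+\partial^\circ g(\ol x)$. The fixed points of $\widehat T$ are the critical points of $F$ in the DC sense: $\partial\psi^*(\ol x)\cap\partial h(\ol x)\neq\emptyset$. The relaxation $F/\lambda$ has the same infimum as $f+g$, because $h+\lambda\inf(f+g)\le\phi^{**}\le\phi$. If $f$ is convex, then $F=\lambda(f+g)$ and $\widehat T=T$.

\begin{definition}
A function $x:[0,+\infty)\to\R^n$ with locally Lipschitz derivative is a \emph{trajectory} if there is a measurable $y$ such that, for almost every $t$,
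$$y(t)\in\partial h(x(t)),\qquad z(t):=\ddot x(t)+\gamma\dot x(t)+x(t)\in\prox_{\lambda f}(y(t)).$$
It is a \emph{relaxed trajectory} if the last inclusion is weakened to $z(t)\in\partial\psi(y(t))$.
\end{definition}

\begin{definition}
A proper lower semicontinuous function $K$ is a \emph{KL function} if for every $\ol P\in\dom\partial K$ there are $\varepsilon>0$ and a continuous concave $\chi:[0,\varepsilon)\to[0,+\infty)$, of class $C^1$ on $(0,\varepsilon)$ with $\chi'>0$ and $\chi(0)=0$, such that
$$\chi'(K(P)-K(\ol P))\dist(0,\partial K(P))\ge1$$
for all $P$ near $\ol P$ with $0<K(P)-K(\ol P)<\varepsilon$. It has \emph{exponent} $\theta$ if $\chi(s)$ can always be taken as a multiple of $s^{1-\theta}$.
\end{definition}

``Definable'' refers to a fixed o-minimal structure on the real field \cite{vdm}, for instance the semi-algebraic one. Proper lower semicontinuous definable functions are KL functions \cite{bdls}. If $K$ is constant on a compact set $\Omega\subseteq\dom\partial K$, one pair $(\varepsilon,\chi)$ works on a whole neighborhood of $\Omega$ \cite[Lemma 6]{bst}. The next lemma is a variant of the usual KL argument, in which the energy only has to be close to a value of $K$.

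\begin{lemma}\label{kl}
Let $K$ be a KL function whose restriction to a compact set $X\subseteq\dom\partial K$ is continuous. Let $0\le R\in L^2([0,+\infty))$ and $I(t)=\int_t^{+\infty}R^2$. Suppose that, for $t$ outside a null set, there are points $P(t)\in X$ and numbers $E(t)$, with $E(t)\to E_\infty\in\R$ as $t\to+\infty$, such that
$$I\le C(E-E_\infty),\qquad|K(P)-E|\le CR^2,\qquad\dist(0,\partial K(P))\le CR.$$
Then $R\in L^1([0,+\infty))$.
\end{lemma}

\begin{proof}
We may assume that $I>0$ everywhere. Points of $X$ at which $K$ is close to $E_\infty$ are close to the compact set $\Omega=\{P\in X:K(P)=E_\infty\}$. So there is a pair $(\varepsilon,\chi)$ for which the KL inequality at level $E_\infty$ holds at all $P\in X$ with $0<K(P)-E_\infty<\varepsilon$. With $C$ as in the statement, put $\Lambda(s)=2C^2\chi(s/(2C))+3C\sqrt s$. We claim that
\begin{equation}\label{Lambda}
\Lambda'(I(t))R(t)\ge1\quad\text{for almost every large }t.
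\end{equation}
If $I\le2C^2R^2$, the second term of $\Lambda$ gives this. Otherwise, $I\le C(K(P)-E_\infty)+C^2R^2$ yields $K(P)-E_\infty\ge I/(2C)$. Moreover $K(P)-E_\infty\le E-E_\infty+I/(2C)<\varepsilon$ for large $t$. As $\chi'$ is nonincreasing, $\chi'(I/(2C))\,CR\ge1$, which proves the claim.

It follows that $-\frac d{dt}\Lambda(I)=\Lambda'(I)R^2\ge R$. Therefore, for large $t$,
\begin{equation}\label{length}
\int_t^{+\infty}R\le\Lambda(I(t)).\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{chain}
Along a relaxed trajectory, $\frac d{dt}h(x)=\<y,\dot x\>$ almost everywhere, and
$$\frac d{dt}\<y,\dot x\>\ge\<y,\ddot x\>+m\|\dot x\|^2$$
in the sense of distributions on $(0,+\infty)$.
\end{lemma}

\begin{proof}
The function $h\circ x$ is locally Lipschitz, and
$$h(x(t+s))-h(x(t))\ge\<y(t),x(t+s)-x(t)\>+\frac m2\|x(t+s)-x(t)\|^2.$$
Dividing by $s$ and letting $s\to0^\pm$ gives the first claim. For the second, add the inequalities for $s$ and $-s$, divide by $s^2$ and let $s\to0$. The left side tends to $(h\circ x)''$ as a distribution. The right side tends to $\<y,\ddot x\>+m\|\dot x\|^2$ in $L^1_{\rm loc}$, since $y$ is locally bounded.
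\end{proof}

\section{Existence and uniqueness of the trajectories}

The standard existence theorem for upper semicontinuous inclusions needs convex values, which $T$ does not have. We use instead that the system has constant divergence in phase space, together with measures on paths as in the work of Ambrosio \cite{ambrosio}.

\begin{theorem}\label{exist}
Let $\gamma>0$ and suppose that $g\ge-C(1+\|\cdot\|^2)$. Then:
\begin{itemize}
\item[(a)] for almost every $(u_0,v_0)\in\R^{2n}$, the system \eqref{sys} has a trajectory;
\item[(b)] if $f$ and $g$ are definable, then for almost every $(u_0,v_0)$ it is unique, even among relaxed trajectories;
\item[(c)] if $g$ is of class $C^1$, there is a relaxed trajectory for every $(u_0,v_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
By the bound on $g$, the maps $\partial h$ and $\widehat T$ have at most linear growth. In case (c), $\widehat T$ is also upper semicontinuous with compact convex values, so the claim is classical \cite[Chapter 2]{ac}.

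(a) Let $N_h$ and $N_\psi$ be the null sets where $h$ and $\psi$ are not differentiable. As $\nabla h^*$ is Lipschitz, $N_h\cup\nabla h^*(N_\psi)$ lies in a Borel null set $N$. Outside $N$, $\widehat T=T$ is single-valued. Let $T_j$ be mollifications of this almost everywhere defined map. Since $\widehat T$ is locally bounded with closed graph,
\begin{equation}\label{moll}
x_j\to x\notin N\quad\Longrightarrow\quad T_j(x_j)\to T(x).
\end{equation}
The smooth fields $(x,v)\mapsto(v,T_j(x)-x-\gamma v)$ have uniformly linear growth and divergence $-n\gamma$. Let $\pi_j$ be the law of their integral curves in $C([0,+\infty),\R^{2n})$ for a standard Gaussian initial condition. By Liouville's formula,
\begin{equation}\label{liouville}
\pi_j\{(x(t),v(t))\in U\}\le e^{n\gamma t}|U|\quad\text{for all open }U\subseteq\R^{2n}.
\end{equation}
By Gronwall's lemma and the Arzel\`a-Ascoli theorem, $(\pi_j)$ is tight. A weak cluster point $\pi$ has Gaussian initial marginal and again satisfies \eqref{liouville}.

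By Fubini's theorem, $\pi$-almost every path has $x(t)\notin N$ for almost every $t$. Also, every path in the support of $\pi$ is a locally uniform limit of integral curves of a subsequence of the mollified fields. By \eqref{moll} and dominated convergence, $\pi$-almost every path is a trajectory. Their initial values form a set of full measure.

(b) By cell decomposition \cite{vdm}, there are closed definable sets $Z\subseteq\Sigma$, of dimensions at most $n-2$ and $n-1$, with two properties. Outside $\Sigma$, the map $\widehat T=T$ is single-valued and $C^1$. The set $\Sigma\setminus Z$ is a $C^2$ hypersurface made of finitely many graphs over open subsets of coordinate hyperplanes. Near such a graph we use coordinates $(u,r)$, where $u$ is the projection on the hyperplane and $r$ the height above the graph.

We may enlarge $Z$ so that $\partial_uT$ is bounded near every point of $\Sigma\setminus Z$. Indeed, let $D$ be an entry of $\partial_uT$ on one side of a graph. The components of $T$ are locally bounded and have a uniformly bounded number of monotonicity intervals along coordinate lines. Hence the integral of $|D(\cdot,r)|$ over a small box stays bounded as $r\to0$. By Fatou's lemma, the limit of $D(u,r)$ as $r\to0$, which exists in $[-\infty,+\infty]$, is finite outside a definable set of dimension at most $n-2$. The frontier of the graph of $\arctan D$ has dimension at most $n-1$, and its fibers over the hypersurface are intervals. So $\arctan D$ extends continuously to the hypersurface outside another definable set of dimension at most $n-2$. We add the closures of these sets to $Z$.

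Let $\mathcal B$ be the union of $Z\times\R^n$ and the tangent bundle of $\Sigma\setminus Z$. It has dimension at most $2n-2$, so it is a countable union of compact sets whose $\varepsilon$-neighborhoods have volume $O(\varepsilon^2)$. Consider paths that start in a fixed ball and meet one of these sets before a fixed time. They spend time at least $c\varepsilon$ in its $\varepsilon$-neighborhood, so by \eqref{liouville} their $\pi$-measure is $O(\varepsilon)$. Thus $\pi$-almost every path avoids $\mathcal B$.

It remains to prove local uniqueness from a state $(x,v)\notin\mathcal B$. For $x\notin\Sigma$ this is the Cauchy-Lipschitz theorem. For $x\in\Sigma$, every relaxed trajectory from this state has $\dot r\ne0$ for a short time, and we take $r$ as the independent variable. The resulting equation for $(t,u,\dot x)$ is bounded and Lipschitz in these unknowns, uniformly in $r\neq0$. Gronwall's lemma gives uniqueness.
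\end{proof}

\section{Asymptotic analysis}

In this section the parameters satisfy
\begin{equation}\tag{D}
\gamma\ge2,\qquad\text{or}\qquad\nabla h\text{ is $M$-Lipschitz and }\ \frac{M-m}{M+m}<\frac{4\gamma}{4+\gamma^2}.
\end{equation}
If $\nabla g$ is $\beta$-Lipschitz, we can take $M=1+\lambda\beta$, and the second alternative becomes $\lambda\beta<4\gamma/(4+\gamma^2)$.

Given a relaxed trajectory, we average the points $z$ and their values by solving
\begin{equation}\label{filter}
\tau\dot w+w=z,\qquad\tau\dot\eta+\eta=\psi^*(z)=\<y,z\>-\psi(y).
\end{equation}
If $\gamma\ge2$, we choose $\tau,\sigma>0$ with $\tau+\sigma=\gamma$ and $\tau\sigma=1$, and take the solution $w=x+\sigma\dot x$. If $\gamma<2$, we take $\tau=\gamma/2$ and $w(0)=u_0$. The value $\eta(0)$ is arbitrary for now. Define the gap
$$G=\eta+\psi(y)-\<y,w\>.$$

\begin{lemma}\label{energy}
Assume {\rm(D)}. Along every relaxed trajectory there is a locally bounded measurable function $E$ such that:
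\begin{itemize}
\item[(a)] $0\le E-V(y)-G\le C(\|\dot x\|^2+\|w-x\|^2)$ almost everywhere;
\item[(b)] $\dot E\le-G/\tau-c(\|\dot x\|^2+\|w-x\|^2)$ in the sense of distributions.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{filter},
$$\dot\eta=\<y,\dot w\>-G/\tau.$$
Since $h^*(y)=\<y,x\>-h(x)$, we have
$$E_0:=V(y)+G=\eta-h(x)-\<y,w-x\>.$$

\textbf{Case I: $\gamma\ge2$.} Take $E=E_0=\eta-h(x)-\sigma\<y,\dot x\>$. By Lemma \ref{chain},
$$\dot E\le\<y,\dot x+\sigma\ddot x\>-\frac G\tau-\<y,\dot x\>-\sigma\<y,\ddot x\>-\sigma m\|\dot x\|^2=-\frac G\tau-\sigma m\|\dot x\|^2.$$
This proves (b), as $w-x=\sigma\dot x$.

\textbf{Case II: $\gamma<2$.} Now $y=\nabla h(x)$ is locally Lipschitz. With $d=\tau(w-x)$ we get $\tau\dot E_0=-G-\<\dot y,d\>$. From $\gamma=2\tau$ and \eqref{filter} we obtain $\dot d=\ddot x+\tau\dot x-d/\tau$. Hence, with $S=\|d\|^2+\tau^2\|\dot x\|^2$,
$$\frac\tau2\frac d{dt}\|\dot x-d\|^2=\<\dot x-d,d-\tau^2\dot x\>=(1+\tau^2)\<\dot x,d\>-S.$$
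Put $M_\pm=(M\pm m)/2$. The map $\nabla h-M_+{\rm Id}$ is $M_-$-Lipschitz, so
$$\<\dot y,d\>\ge M_+\<\dot x,d\>-M_-\|\dot x\|\|d\|\ge M_+\<\dot x,d\>-\frac{M_-}{2\tau}S.$$
For $E=E_0+\frac{M_+}{2(1+\tau^2)}\|\dot x-d\|^2$, statement (a) is clear, and
$$\tau\dot E\le-G-\Big(\frac{M_+}{1+\tau^2}-\frac{M_-}{2\tau}\Big)S.$$
The coefficient of $S$ in parentheses is positive by (D).
\end{proof}

The point $z(t)$ may be far from $x(t)$ even when the dissipation is small, so we cannot apply the KL inequality there. The gap supplies another point, by an argument of Br\o ndsted-Rockafellar type.

\begin{lemma}\label{gap}
Assume {\rm(D)} and let $x$ be a bounded relaxed trajectory. Define
$$\tilde y=\prox_\psi(y+w),\qquad\tilde w=y+w-\tilde y\in\partial\psi(\tilde y).$$
One can choose $\eta(0)$ so that $G\ge0$ and, with $R^2=G+\|\dot x\|^2+\|w-x\|^2$, the following hold for $t$ outside a null set:
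\begin{itemize}
\item[(a)] $E(t)$ has a finite limit $E_\infty$, and $\int_t^{+\infty}R^2\le C(E(t)-E_\infty)$;
\item[(b)] $\|\tilde y-y\|\le R$ and $\|\tilde w-x\|\le2R$;
\item[(c)] $|H(\tilde w,\tilde y)-E|\le CR^2$ and $\dist(0,\partial H(\tilde w,\tilde y))\le CR$;
\item[(d)] if $\nabla g$ is Lipschitz, then $|F(\tilde w)-E|\le CR^2$ and $\dist(0,\partial F(\tilde w))\le CR$.
\end{itemize}
\end{lemma}

\begin{proof}
The functions $y$ and $z$ are essentially bounded. Hence so are $\ddot x+\gamma\dot x$, $\dot x$, $\ddot x$, $w$ and $\tilde y$. Let $B$ be a closed ball containing almost all values of $y$ and $\tilde y$, and set
$$\eta(0)=\max_{q\in B}[\<q,w(0)\>-\psi(q)].$$
For fixed $q\in B$, the function $\Gamma=\eta+\psi(q)-\<q,w\>$ satisfies $\Gamma(0)\ge0$. By Fenchel's inequality, $\tau\dot\Gamma+\Gamma\ge0$. So $\Gamma\ge0$ at all times. Taking $q=y(t)$ gives $G\ge0$, and taking $q=\tilde y(t)$ gives the left half of
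\begin{equation}\label{sandwich}
\<w,\tilde y-y\>-G\le\psi(\tilde y)-\psi(y)\le\<\tilde w,\tilde y-y\>.
\end{equation}
The right half is the subgradient inequality.

(a) By Lemma \ref{energy}(b), $E(t)+c\int_0^tR^2$ agrees almost everywhere with a nonincreasing function. By Lemma \ref{energy}(a) and \eqref{V}, $E$ is bounded from below. The claim follows.

(b) Since $\tilde w-w=y-\tilde y$, inequality \eqref{sandwich} gives $\|\tilde w-w\|^2=\|\tilde y-y\|^2\le G$.

(c) We have $H(\tilde w,\tilde y)=V(\tilde y)$ and
$$0\le h^*(\tilde y)-h^*(y)-\<x,\tilde y-y\>\le\frac{R^2}{2m}.$$
Together with \eqref{sandwich} and (b), this gives $|V(\tilde y)-V(y)|\le CR^2$. Also $|V(y)-E|\le CR^2$ by Lemma \ref{energy}(a). Finally, $(0,\nabla h^*(\tilde y)-\tilde w)\in\partial H(\tilde w,\tilde y)$. Its norm is at most $(2+1/m)R$, because $\nabla h^*(y)=x$.

(d) The vector $\tilde y-\nabla h(\tilde w)\in\partial F(\tilde w)$ has norm at most $CR$ by (b). Moreover,
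$$0\le H(\tilde w,\tilde y)-F(\tilde w)=h(\tilde w)+h^*(\tilde y)-\<\tilde w,\tilde y\>\le C\|\tilde w-\nabla h^*(\tilde y)\|^2\le CR^2.\qedhere$$
\end{proof}

We can now prove the first main result. Its KL assumption holds whenever $f$ and $g$ are definable, since $H$ is then definable.

\begin{theorem}\label{main}
Assume {\rm(A)} and {\rm(D)}. Suppose that $H$ is a KL function, or that $\nabla g$ is Lipschitz and $F$ is a KL function. Let $x$ be a bounded trajectory, or a bounded relaxed trajectory, of \eqref{sys}. Then:
\begin{itemize}
\item[(a)] $\dot x\in L^1([0,+\infty),\R^n)$ and $\dot x(t)\to0$;
\item[(b)] $x(t)$ converges to a point $\ol x$ with $\ol x\in\widehat T(\ol x)$;
\item[(c)] if $f$ is convex, or if $x$ is a trajectory and $g$ has a locally Lipschitz Hessian, then $\ol x\in T(\ol x)$, so that $\ol x$ is a critical point of \eqref{pb}.
\end{itemize}
\end{theorem}

\begin{proof}
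(a) Let $B$ be the ball from the previous proof. On the compact set $\partial\psi(B)$, the function $\psi^*$ equals the continuous function $\max_{q\in B}[\<q,\cdot\>-\psi(q)]$. By Lemma \ref{gap}, we can apply Lemma \ref{kl} in one of two ways:
\begin{itemize}
\item with $K=H$, $P=(\tilde w,\tilde y)$ and $X=\{(u,q):q\in B,\ u\in\partial\psi(q)\}$;
\item with $K=F$, $P=\tilde w$ and $X=\partial\psi(B)$.
\end{itemize}
Hence $\|\dot x\|\le R\in L^1$. As $\ddot x$ is bounded, $\dot x(t)\to0$.

(b) By (a), the limit $\ol x$ exists. Choose $t_k\to+\infty$ outside the exceptional null set with $R(t_k)\to0$ and $y(t_k)\to\ol y$. Then $(\tilde w,\tilde y)(t_k)\to(\ol x,\ol y)$ by Lemma \ref{gap}(b). Therefore $\ol y\in\partial h(\ol x)$ and $\ol x\in\partial\psi(\ol y)$.

(c) For convex $f$ we have $T=\widehat T$. In the other case we show that $\ddot x\in L^2$. Here $\dot y=\nabla^2h(x)\dot x$ is Lipschitz, and
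$$\|\dot y\|\le C\|\dot x\|,\qquad\<\ddot x,\ddot y\>\ge m\|\ddot x\|^2-C\|\dot x\|\|\ddot x\|.$$
Write $\delta_su(t)=(u(t+s)-u(t))/s$. Since $\partial\psi$ is monotone, $\<\delta_sz,\delta_sy\>\ge0$ almost everywhere. Thus
$$\frac d{dt}\<\delta_s\dot x,\delta_sy\>\ge\<\delta_s\dot x,\delta_s\dot y\>-\<\gamma\delta_s\dot x+\delta_sx,\delta_sy\>.$$
The product differentiated on the left is bounded, uniformly in $s$ and $t$. Integrating over $[0,t]$ and letting $s\downarrow0$, we get
$$m\int_0^t\|\ddot x\|^2\le C+C\int_0^t\big(\|\dot x\|\|\ddot x\|+\|\dot x\|^2\big),$$
with $C$ independent of $t$. As $\dot x\in L^2$, it follows that $\ddot x\in L^2$, and so $z-x\in L^2$. There are then $t_k\to+\infty$ with $z(t_k)\in T(x(t_k))$ and $z(t_k)\to\ol x$. The graph of $T$ is closed, which gives $\ol x\in T(\ol x)$.
\end{proof}

\begin{remark}
The parameter conditions of \cite{bcl} imply $\lambda\beta<\gamma/(4(5+\gamma^2))$, hence $\lambda\beta<1$ and (D). The KL assumption made there implies that $f+g$ is a KL function, as one sees on the points $(u,u,0)$. In that setting $\|x^{(3)}+\gamma\ddot x\|\le C\|\dot x\|$, so (a) also yields $\ddot x\in L^1$. Theorem \ref{main} therefore contains the convergence theorem of \cite{bcl}.
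\end{remark}

\begin{remark}\label{bounded}
Under (D), if $f+g$ is coercive and $g\ge-C(1+\|\cdot\|^2)$, every relaxed trajectory is bounded. To see this, fix $u\in\dom f$ and take $\eta(0)=\phi(u)$. For every $q\in\R^n$, the function $\Gamma$ from the proof of Lemma \ref{gap} satisfies $\Gamma(t)\ge e^{-t/\tau}\<q,u-w(0)\>$. Hence $G(t)\ge-Ce^{-t/\tau}(1+\|x(t)\|)$. With $J(t)=\int_0^t\|\dot x\|^2$ we have $\|x(t)\|\le\|u_0\|+\sqrt{tJ(t)}$. Integrating Lemma \ref{energy}(b) now gives, for almost every $t$,
$$V(y(t))+cJ(t)\le C+C\sqrt{J(t)}.$$
So $V(y)$ is bounded from above, and $x$ is bounded by \eqref{V} and coercivity.
\end{remark}

Theorems \ref{exist} and \ref{main} and Remark \ref{bounded} combine as follows.

\begin{corollary}
Let $f$ and $g$ be definable, let $f+g$ be coercive, and let $g$ be of class $C^3$ with $\beta$-Lipschitz gradient. Suppose that $\gamma\ge2$ and $\lambda\beta<1$, or that $\lambda\beta<4\gamma/(4+\gamma^2)$. Then, for almost every $(u_0,v_0)$, the system \eqref{sys} has exactly one trajectory. It has finite length and converges to a critical point of $f+g$.
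\end{corollary}

\section{Convergence rates}

The rates for the trajectory obtained in \cite{bcl} persist without convexity.

\begin{theorem}\label{rates}
In Theorem \ref{main}, suppose that the KL function in question has exponent $\theta\in[\frac12,1)$. Then, for large $t$:
\begin{itemize}
\item[(a)] if $\theta=\frac12$, then $\|x(t)-\ol x\|\le Ce^{-ct}$;
\item[(b)] if $\theta>\frac12$, then $\|x(t)-\ol x\|\le Ct^{-\frac{1-\theta}{2\theta-1}}$.
\end{itemize}
\end{theorem}

\begin{proof}
If $I$ vanishes at some time, $x$ is constant from then on. Otherwise, by a finite covering of $\Omega$, we may take $\chi(s)=Cs^{1-\theta}$ in the proof of Lemma \ref{kl}. Then \eqref{Lambda} and \eqref{length} give
$$\dot I=-R^2\le-cI^{2\theta},\qquad\|x(t)-\ol x\|\le\int_t^{+\infty}R\le CI(t)^{1-\theta}.$$
The first inequality yields $I(t)\le Ce^{-ct}$ in case (a) and $I(t)\le Ct^{-1/(2\theta-1)}$ in case (b).
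\end{proof}

\section{Sharpness of the critical damping}

The bound $\lambda\beta<1$ cannot be weakened. If $g=\frac1{2\lambda}\|\cdot\|^2$ and $f$ is the indicator function of the unit circle, then $T(x)$ is the whole circle for every $x$, and \eqref{sys} has circular trajectories. The bound $\gamma\ge2$ takes more work. We begin with an interpolation lemma.

\begin{lemma}\label{interp}
Let $\{(x_t,y_t,z_t)\}$ be a compact semi-algebraic set of triples in $(\R^n)^3$ on which $\|x_t\|$, $\|y_t\|$, $\|z_t\|$ and $\<x_t,y_t\>$ are constant. Suppose that, for all indices $s,t$,
$$\<y_s,x_s-x_t\>\ge c\big(\|x_s-x_t\|^2+\|y_s-y_t\|^2\big),\qquad\<y_s,z_s-z_t\>>0\ \text{ if }z_s\ne z_t.$$
Let $f$ be the indicator function of $\{z_t\}$ and let $\lambda>0$. Then there is a convex semi-algebraic $g$ with $\beta$-Lipschitz gradient, $\lambda\beta<1$, such that $T(x_t)=\{z_t\}$ for every $t$.
\end{lemma}

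\begin{proof}
The vectors $u_t=y_t-\varepsilon x_t$ have constant norm. For small $\varepsilon>0$ and all $s,t$,
$$\<x_t-\varepsilon u_t,u_s-u_t\>=-\<y_s,x_s-x_t\>+\frac\varepsilon2\|x_s-x_t\|^2+\frac\varepsilon2\|u_s-u_t\|^2\le0.$$
Hence $u_t=\proj_U(x_t/\varepsilon)$, where $U=\conv\{u_s\}$. Put $\vartheta=(\varepsilon+1/\varepsilon)^{-1}$ and
$$h(x)=\vartheta\Big[\frac\varepsilon2\|x\|^2+\max_{u\in U}\Big(\<u,x\>-\frac\varepsilon2\|u\|^2\Big)\Big].$$
This function is semi-algebraic and $\vartheta\varepsilon$-strongly convex. Its gradient $\vartheta(\varepsilon x+\proj_U(x/\varepsilon))$ is $1$-Lipschitz and equals $\vartheta y_t$ at $x_t$. So $g=(\frac12\|\cdot\|^2-h)/\lambda$ is convex and has a $\beta$-Lipschitz gradient with $\lambda\beta=1-\vartheta\varepsilon$. As the points $z_s$ lie on a sphere about the origin, the only one nearest to $\vartheta y_t$ is $z_t$.
\end{proof}

\begin{theorem}\label{sharp}
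Let $p$ be a real polynomial of degree at least two, with $p(0)=1$ and with all roots in the open left half-plane. Consider
\begin{equation}\label{high}
p(d/dt)\,x(t)\in T(x(t)).
\end{equation}
\begin{itemize}
\item[(a)] If $p$ has degree two and real roots, every bounded solution converges, for all definable $f,g$ satisfying {\rm(A)}.
\item[(b)] In every other case, and for every $\lambda>0$, there are $n$ and semi-algebraic $f,g$ satisfying {\rm(A)} for which \eqref{high} has a nonconstant smooth periodic solution. One can take $f$ to be the indicator function of a compact set, $g$ convex with $\beta$-Lipschitz gradient, and $T$ single-valued along the solution.
\end{itemize}
In particular, \eqref{sys} converges on all definable problems satisfying {\rm(A)} if and only if $\gamma\ge2$.
\end{theorem}

\begin{proof}
In degree two, a linear change of time gives $p(s)=s^2+\gamma s+1$, whose roots are real exactly when $\gamma\ge2$. So (a) follows from Theorem \ref{main}.

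For (b), write $L=p(d/dt)$. This operator is invertible on smooth functions of any given period. We say that a periodic function \emph{peaks} at $t$ if $t$ is its only maximum point modulo the period and the second derivative is negative there. Peaks persist and move continuously under small $C^2$ perturbations. Our goal is a trigonometric polynomial $\xi$ such that $\xi$ and $L\xi$ peak at the same point.

We first construct smooth functions $\xi_r$, $r\in[-1,1]$, depending smoothly on $r$, with a common period $2\pi/\omega\ge2\pi$, such that
\begin{equation}\label{peaks}
\xi_r\text{ peaks in }(-\tfrac12,\tfrac12),\qquad L\xi_r\text{ peaks in }(r-\tfrac12,r+\tfrac12).
\end{equation}

\textbf{Case I: degree two and $\gamma<2$.} Let $\kappa=\sqrt{1-\gamma^2/4}$, and let $\varphi$ solve $L\varphi=0$ with $\varphi(0)=1$ and $\dot\varphi(0)=0$. Then $\dot\varphi(t)=-\kappa^{-1}e^{-\gamma t/2}\sin\kappa t$. On $[-\pi/\kappa,\pi/\kappa]$ the only maximum of $\varphi$ is at $0$. At both endpoints, $\varphi<0$ and $\dot\varphi=0$.

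Extend this piece to a periodic $C^1$ function by a smooth monotone transition between the two negative endpoint values. If the transition is slow enough, $L\varphi<0$ along it. After a slight mollification we obtain a smooth periodic $\varphi$ that peaks near $0$, with $L\varphi\le0$ everywhere and $L\varphi=0$ on $[-2,2]$. Define $\xi_r$ by
$$L\xi_r(t)=L\varphi(t)+\varepsilon\cos\omega(t-r).$$
The right side peaks at $r$, and \eqref{peaks} holds for small $\varepsilon>0$.

\textbf{Case II: degree at least three.} Take $\omega=1$. Let $\rho\ge0$ be a smooth compactly supported function whose only maximum is $\rho(0)=1$, with $\rho''(0)<0$. Fix $Q>2\|L\cos\|_\infty$ and define $\xi_r$ by
$$L\xi_r(t)=L\cos t+Q\rho((t-r)/\varepsilon),\qquad|t|\le\pi.$$
The maximum of the right side lies in the support of the second term. There, in the variable $(t-r)/\varepsilon$, the right side equals $Q\rho$ plus a constant, up to $O(\varepsilon)$ in $C^2$. So it peaks near $r$. The second term tends to $0$ in $L^2$ as $\varepsilon\to0$. Therefore $\xi_r\to\cos$ in the Sobolev space $W^{3,2}$, hence in $C^2$, uniformly in $r$. This gives \eqref{peaks}.

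In both cases \eqref{peaks} remains true when $\xi_r$ is replaced by a Fourier partial sum of sufficiently high order, the same for all $r$. By the intermediate value theorem, the two peaks coincide for some $r$. After a translation and the subtraction of a constant, we have
$$\xi(t)={\rm Re}\sum_{j=1}^Nb_je^{ij\omega t},$$
where $\xi$ and $L\xi$ both peak at $0$.

In $\mathbb C^N=\R^{2N}$, set $x(t)=(b_je^{ij\omega t})_j$, $y(t)=(e^{ij\omega t})_j$ and $z=Lx$. These curves have constant norms, and
$$\<y(s),x(t)\>=\xi(t-s),\qquad\<y(s),z(t)\>=(L\xi)(t-s).$$
They are polynomial functions of $e^{i\omega t}$, and $\xi(0)-\xi(t-s)\ge c|e^{i\omega t}-e^{i\omega s}|^2$. So Lemma \ref{interp} applies and gives $T(x(t))=\{Lx(t)\}$ for all $t$.
\end{proof}

Theorem \ref{sharp} shows that for $\gamma<2$ some restriction beyond (A) is unavoidable. We do not claim that the one in (D) is the weakest possible.

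\section{Linear schemes in discrete time}

We turn to \eqref{scheme}. The weights $a_j$ are real and decay exponentially, with $\sum_ja_j=1$ and $a_1\ne0$. We put $a_j=0$ for $j\le0$ and write $\hat a(s)=\sum_ja_js^j$, with the same notation for other sequences. A \emph{run} starts from arbitrary bounded data $(z_k)_{k<0}$. It satisfies $x=a*z$ on $\Z$, where $*$ is convolution, and $z_k\in T(x_k)$ for $k\ge0$.

\begin{definition}
The scheme has \emph{fading memory} if there are nonnegative nonincreasing sequences $(\mu_l)_{l\ge1}$ and $(\nu_l)_{l\ge1}$ with $a=\mu*a+\nu$.
\end{definition}

In this case $a\ge0$, $\nu_1=a_1>0$, $\nu_l\le a_l$ and $\mu_l\le a_{l+1}/a_1$. So $\mu$ and $\nu$ decay exponentially, $\sum_l(\mu_l+\nu_l)=1$, and the scheme can be written as the average
\begin{equation}\label{avg}
x_k=\sum_{l\ge1}\mu_lx_{k-l}+\sum_{l\ge1}\nu_lz_{k-l}.
\end{equation}

\begin{theorem}\label{discrete}
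The following statements are equivalent:
\begin{itemize}
\item[(a)] for all $n,f,g,\lambda$ such that {\rm(A)} holds, $\nabla g$ is Lipschitz and $f+g$ is a KL function, every bounded run satisfies $\sum_{k\ge0}\|x_{k+1}-x_k\|<+\infty$ and converges to a critical point of $f+g$;
\item[(b)] every bounded run converges to a critical point whenever, in addition, $f$ is the indicator function of a compact semi-algebraic set and $g$ is convex and semi-algebraic;
\item[(c)] the scheme has fading memory and $\hat a$ has no zero on the unit circle.
\end{itemize}
If the scheme does not have fading memory, some problem as in {\rm(b)} has a nonconstant periodic run.
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\medskip\noindent\textbf{(b)$\Rightarrow$(c).} Suppose that $\hat a(s_0)=0$ with $|s_0|=1$. Take $g=0$ and let $f$ be the indicator function of the unit circle in $\mathbb C$. Then $z_k=s_0^{-k}$, $x_k=0$ is a run, and $0$ is not a critical point. So (b) excludes such zeros.

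Call an $N$-periodic real sequence $\zeta$, $N\ge2$, \emph{aligned} if $\zeta$ and $\xi=a*\zeta$ both attain their maximum only at $0$ modulo $N$. Given such a sequence, define in $\R^{\Z/N\Z}$ the vectors $x_k=(\xi_{k+j})_j$ and $z_k=(\zeta_{k+j})_j$, and let $y_k$ be the unit vector with index $-k$. Then $x=a*z$, $\<y_k,x_l\>=\xi_{l-k}$ and $\<y_k,z_l\>=\zeta_{l-k}$. Lemma \ref{interp} turns this into a nonconstant periodic run. To prove both (c) and the last assertion, it thus suffices to show that a scheme with no aligned sequence has fading memory.

\emph{Step 1: $a\ge0$.} Otherwise let $j_0$ be the first index with $a_{j_0}<0$. For $\rho\in(0,1)$, put $\zeta_0=1$ and, for $j\ge1$, $\zeta_j=0$ and $\zeta_{-j}=\rho^j\sign a_j$. Then $\xi=a*\zeta$ satisfies $\xi_0=\sum_j\rho^j|a_j|$ and
$$\xi_i\le\rho\xi_0\quad(i\le-1),\qquad\xi_1\le\|a\|_1-|a_{j_0}|,\qquad\xi_i\le\|a\|_1-|a_1|\quad(i\ge2).$$
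The middle estimate holds because $a_{j_0}\zeta_{1-j_0}\le0$. For $\rho$ near $1$ we get $\xi_0>\sup_{i\ne0}\xi_i$, and also $\zeta_0>\sup_{i\ne0}\zeta_i$. Both sequences are summable. So the periodization $\zeta^N_i=\sum_l\zeta_{i+lN}$ is aligned for large $N$, a contradiction.

\emph{Step 2: duality.} For each $N\ge2$, the strict linear inequalities that define alignment have no solution. By Gordan's alternative there are $c^N_i,d^N_j\ge0$, indexed by the nonzero residues and not all zero, with
$$\sum_ic^N_i(\xi_0-\xi_{-i})+\sum_jd^N_j(\zeta_0-\zeta_{-j})=0\qquad\text{for all $N$-periodic }\zeta.$$
The vector $c^N$ cannot vanish, since then $d^N$ would vanish too. We normalize it to have sum $1$. Let $a^N$ be the periodization of $a$. Comparing the coefficients of $\zeta_{-j}$ gives
$$(c^N*a^N)_j\le a^N_j\qquad(j\not\equiv0\bmod N).$$
In particular $a_1c^N_i\le a^N_{i+1}$ for $i\not\equiv-1$. With representatives $|i|\le N/2$, the numbers $c_i^N$ thus decay exponentially in $|i|$, uniformly in $N$. A subsequence converges to a probability vector $(c_i)_{i\ne0}$ on $\Z$ with $(c*a)_j\le a_j$ for $j\ne0$. This forces $c_i=0$ for $i\le-2$.

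Put $d_j=a_j-(c*a)_j\ge0$ for $j\ge1$. Since $a$ and $c*a$ both have sum $1$, we get $\sum_jd_j=(c*a)_0=c_{-1}a_1$. As $d_1=a_1-c_{-1}a_2$, it follows that $c_{-1}>0$. In terms of generating functions,
$$\Big[c_{-1}(1-s^{-1})+\sum_{i\ge1}c_i(1-s^i)\Big]\hat a(s)+\sum_{j\ge1}d_j(1-s^j)=0.$$
Multiplying by $s/(c_{-1}(1-s))$ gives $\hat a=\hat\mu\hat a+\hat\nu$, where
$$\mu_l=\frac1{c_{-1}}\sum_{i\ge l}c_i,\qquad\nu_l=\frac1{c_{-1}}\sum_{j\ge l}d_j.$$
These sequences are nonnegative and nonincreasing, as required.

\medskip\noindent\textbf{(c)$\Rightarrow$(a).} Consider a bounded run. For $k\ge0$, let $y_k=\nabla h(x_k)$, and let $B$ be a closed ball containing these points. For $k\in\Z$, set
$$\phi_k=\max_{q\in B}[\<q,z_k\>-\psi(q)].$$
This sequence is bounded, and $\phi_k=\phi(z_k)$ for $k\ge0$.

\emph{Step 1: the energy.} Let $\sigma=\sum_l\nu_l>0$. For $k\ge0$, define
\begin{gather*}
E_k=\sum_{l\ge1}\nu_l\phi_{k-l}+\sum_{l\ge1}\mu_lh(x_{k-l})-h(x_k),\\
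A_{k,l}=h(x_{k-l})+h^*(y_k)-\<y_k,x_{k-l}\>,\qquad G_{k,l}=\phi_{k-l}+\psi(y_k)-\<y_k,z_{k-l}\>.
\end{gather*}
The gaps $A_{k,l}$ and $G_{k,l}$ are nonnegative and vanish for $l=0$. Pairing \eqref{avg} at times $k$ and $k+1$ with $y_k$, we find
\begin{align}
E_k&=\sigma V(y_k)+\sum_{l\ge1}(\mu_lA_{k,l}+\nu_lG_{k,l}),\label{Ek}\\
E_{k+1}&=\sigma V(y_k)+\sum_{l\ge1}(\mu_{l+1}A_{k,l}+\nu_{l+1}G_{k,l})-A_{k,-1}.\notag
\end{align}
The weights are nonincreasing. Hence, with $\Delta_k=\|x_{k+1}-x_k\|$,
\begin{equation}\label{descent}
E_k-E_{k+1}\ge A_{k,-1}\ge\frac m2\Delta_k^2 .
\end{equation}

\emph{Step 2: the residual.} The function
$$(1-s)\frac{\hat\nu(s)}s=\nu_1-\sum_{l\ge1}(\nu_l-\nu_{l+1})s^l$$
has no zero in the open unit disc, since the differences $\nu_l-\nu_{l+1}$ are nonnegative and add up to $\nu_1$. By $(1-\hat\mu)\hat a=\hat\nu$ and (c), the function $\hat a(s)/s$ has no zero in the closed disc. As $\hat a(1)=1$, we can write $1/\hat a(s)-1=(s^{-1}-1)\hat e(s)$, with $\hat e$ holomorphic near the closed disc. This means that
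$$z_k-x_k=\sum_{l\ge0}e_l(x_{k+1-l}-x_{k-l})\qquad(k\in\Z).$$
Choose $\rho\in(0,1)$ with $\mu_l,\nu_l,|e_l|\le C\rho^{2l}$, and put
$$R_k^2=\rho^k+\sum_{l\ge0}\rho^l\Delta_{k-l}^2,\qquad\text{so that}\qquad R_k^2=\Delta_k^2+\rho R_{k-1}^2.$$
Then $\Delta_{k-l}\le R_{k-l}\le\rho^{-l/2}R_k$ for $l\ge0$. Consequently,
$$\|z_k-x_k\|\le CR_k,\qquad\|x_k-x_{k-l}\|+\|z_k-z_{k-l}\|\le C\rho^{-l/2}R_k.$$
Since $\nabla h$ is Lipschitz, $A_{k,l}\le C\rho^{-l}R_k^2$. The same bound holds for $G_{k,l}$. For $l\le k$ it follows from $G_{k,l}\le\<z_k-z_{k-l},y_k-y_{k-l}\>$. For $l>k$ it follows from $G_{k,l}\le C$ and $\rho^{-l}R_k^2\ge1$.

Let $K=\sigma\lambda(f+g)$. By \eqref{Ek} and the identity in \eqref{V}, $|E_k-K(z_k)|\le CR_k^2$. Moreover, $\sigma(y_k-\nabla h(z_k))\in\partial K(z_k)$ has norm at most $CR_k$.

\emph{Step 3: conclusion.} The sequence $\tilde E_k=E_k+\frac m2\rho R_{k-1}^2$ is bounded for $k\ge0$. By \eqref{descent} and Step 2,
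$$\tilde E_k-\tilde E_{k+1}\ge\frac m2(1-\rho)R_k^2,\qquad|\tilde E_k-K(z_k)|\le CR_k^2.$$
The set $X=\prox_{\lambda f}(B)$ is compact and contained in $\dom\partial K$. The restriction of $K$ to $X$ is continuous, since $\phi=\max_{q\in B}[\<q,\cdot\>-\psi(q)]$ there. We apply Lemma \ref{kl} to the step functions with values $R_k$, $z_k$ and $\tilde E_k$ on $[k,k+1)$, and obtain $\sum_{k\ge0}R_k<+\infty$. Hence $(x_k)$ has finite length, and $x_k$ and $z_k$ have a common limit. This limit is a fixed point of $T$, and so a critical point of $f+g$.
\end{proof}

A scheme with a negative weight cannot have fading memory. So any constant amount of over-relaxation or of Nesterov extrapolation produces a cycle on some problem satisfying (A). The scheme \eqref{hb}, in contrast, admits momentum coefficients arbitrarily close to $1$.

\begin{corollary}
Let $0\le b<1$ and $0<\alpha<2(1+b)$, so that the linear part of \eqref{hb} is stable. Then \eqref{hb} has property {\rm(a)} of Theorem \ref{discrete} if and only if $\sqrt\alpha+\sqrt b\le1$.
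\end{corollary}

\begin{proof}
Any pair of starting points gives a run: extend $(x_k)$ backwards as a constant and define $z_k$ for $k<0$ by the linear relation in \eqref{hb}. We have
$$\hat a(s)=\frac{\alpha s}{(1-r_1s)(1-r_2s)},\qquad r_1+r_2=1+b-\alpha,\quad r_1r_2=b.$$
Both $r_i$ lie in $[0,1)$ exactly when $\sqrt\alpha+\sqrt b\le1$. In that case (c) holds with $\mu=(r_1,0,0,\dots)$ and $\nu_l=\alpha r_2^{l-1}$. Otherwise the $r_i$ are nonreal or have a negative sum, and some $a_j$ is negative.
\end{proof}

\begin{remark}
The explicit discretization of \eqref{sys} with time step $\ell$ has $\alpha=\ell^2/(1+\gamma\ell)$ and $b=1/(1+\gamma\ell)$. The condition of the corollary then reads $\gamma\ge2+\ell$. For the algorithm with $\ell=1$ written down in \cite{bcl}, the exact threshold for constant damping is therefore $\gamma=3$. As $\ell\downarrow0$ we recover the critical damping of Theorem \ref{sharp}.
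\end{remark}

\end{document}
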